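# Two-Sided Free Energy Limits for Sensor Design under Matched Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on control cost can rule a sensor out, but it does not say what a well-chosen sensor can achieve. Pacelli and Theodorou recently bounded the cost of output feedback from below by an open-loop free energy minus a multiple of the sensor information. We show that the same formula also gives an upper bound. Consider a continuous-time nonlinear plant with a fixed initial state and Brownian noise entering through the control channel, and let the sensor be chosen freely within an information budget. If control effort is free, then for every $k>1$ the optimal cost is at most the free energy bound evaluated at $k$ times the noise variance and $(k-1)/k$ times the budget. This fraction is the best possible for each $k$. Suppose instead that effort has a quadratic cost proportional to the inverse noise covariance, and that the state cost is a continuous convex function of the input with polynomial growth. Then a strengthened lower bound becomes an upper bound at $k$ times the variance and $((k-1)/(k+1))^2$ times the budget. No constant depends on the dimension or the horizon. Under derivative bounds, the first construction also applies in discrete time, with an explicit additive error.

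## I. Introduction

An engineer choosing a sensor needs to know both how much information a task requires and how much is enough. The task-relevant free energy (TRFE) bound of Pacelli and Theodorou [1], which builds on [2], addresses the first question for general nonlinear plants. It turns an information budget $\bar I$ and the statistics of open-loop rollouts into an *irreducible cost* $J_{\rm irr}(\bar I)$. Its proof, however, allows information to reweight the disturbance in any way, whereas a controller can only react to what has already happened. This raises a question: *does any sensor with budget $\bar I$ come near the irreducible cost?*

Existing achievability results are either specialized or implicit. The tradeoff between information and cost is well understood for linear plants with quadratic costs [3]–[5]. For general discrete-time plants, Atay, Chandrasekaran and Kostina [6] show that the required bit rate is within a logarithmic gap of a minimum directed information. That minimum is itself an optimization over history-dependent policies.

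The closest work is that of Leighton et al. [7], who bound the steady-state information rate from below by the entropy rate of the passive dynamics. They attain their bound by time reversal when those dynamics do not depend on the state, and they also solve linear cases. For other plants they give a problem-dependent estimate of the gap and numerical evidence of near-optimality. For a pure diffusion, their protocol injects a noise equal to the plant's own, as the case $k=2$ below does. The results here have universal constants and allow nonlinear drift, underactuation and path-dependent costs on a finite horizon.

Our starting point is that the Gibbs measure defining the free energy is the law of a controlled diffusion, as in path integral control [8], [9]. Its divergence from the passive law has long been interpreted as an information cost [10]. We realize that cost with an actual sensor: *measure the optimal drift in white noise and feed the measurement to the actuator*. The measurement noise then adds to the process noise, and the closed loop samples the Gibbs measure of a noisier plant. Writing $J^k_{\rm irr}$ for the TRFE bound at $k$ times the noise variance, we obtain the following for matched noise and a fixed initial state.

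1. A **two-sided TRFE bound** (Theorem 1). When control effort is free, the best cost over all sensors satisfies
$$J^1_{\rm irr}(\bar I)\le J^\star(\bar I)\le J^k_{\rm irr}\big(\tfrac{k-1}{k}\bar I\big),\qquad k>1.$$
The fraction $(k-1)/k$ cannot be increased for any $k$ (Theorem 4).

2. A **two-sided bound with control effort** (Theorem 2), for convex state costs and a control weight proportional to the inverse noise covariance. Its lower half dominates both the TRFE bound and the fully observed optimum.

3. A **discrete-time construction** (Theorem 3) in the model of [1], with an additive error controlled by derivatives of the cost.

The tools are Föllmer's drift [11], [12] and the Boué–Dupuis formula [13], [14]. Splitting and rescaling drifts is a familiar device in stochastic proofs of Gaussian inequalities [12], [14]. The conjugate pair $k$ and $k/(k-1)$ also appears in Borell's reverse hypercontractivity [15], which is a noncausal relative of Theorem 1.

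## II. Problem Formulation

Let $\mathbb W$ be the space of continuous paths $[0,T]\to\mathbb R^m$ starting at zero, with the uniform norm and Wiener measure $\gamma$. Let $\mathbb H\subset\mathbb W$ consist of the absolutely continuous paths with $\|U\|^2:=\int_0^T|\dot U_t|^2dt<\infty$. The plant is
$$dx_t=f(t,x_t)\,dt+B\,d\zeta_t,\qquad \zeta=U+w. \tag{1}$$
Here $x_0$ is fixed, $f$ is continuous and uniformly Lipschitz in $x$, $w$ is a standard Brownian motion, and $U$ is the accumulated control. The state cost is a function of the realized input, for example
$$S(\zeta)=\int_0^Tq_t(x_t)\,dt+q_{\rm f}(x_T).$$

**Assumption 1 (Integrability).** $S:\mathbb W\to[0,\infty)$ is Borel and $\mathbb E\,S(w)<\infty$.

The control cost is $\frac\lambda2\|U\|^2$. In the notation of [1] this means $R=\lambda\Sigma_w^{-1}$, which is no restriction for a scalar input. When $\lambda=0$ the term is omitted and every $U\in\mathbb W$ is allowed.

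A *sensor* is a progressively measurable signal $h_t\in\mathbb R^d$, for any $d$, observed as
$$dy_t=h_t\,dt+dv_t,\qquad \mathcal I:=\tfrac12\,\mathbb E\int_0^T|h_t|^2dt<\infty. \tag{2}$$
We use the weak formulation: the filtered probability space may be chosen, and $(w,v)$ is a standard Brownian motion in its filtration. To allow a random choice between designs, we include a finitely valued variable $\theta$ known at time zero. Put $Y=(\theta,y)$ and let $\mathcal Y_t$ be its augmented filtration.

A *design* is a sensor together with a $\mathcal Y_t$-adapted control $U$. Its cost is $J:=\mathbb E[S(U+w)+\frac\lambda2\|U\|^2]$. We study
$$J^\star(\bar I):=\inf\{J:\ \mathcal I\le\bar I\}. \tag{OPT}$$

The quantity $\mathcal I$ is the usual Gaussian-channel bound on mutual information [16]. Lemma 1 shows that $\mathbb I[w;Y]\le\mathcal I$, and all our lower bounds use only $\mathbb I[w;Y]\le\bar I$. The bounds on $J^\star$ therefore also hold if the budget is imposed directly on mutual information.

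For $k\ge1$ and $\beta>0$, define
$$F^k_\beta(U):=-\tfrac1\beta\log\mathbb E\,e^{-\beta S(U+\sqrt k\,w)},$$
$$J^k_{\rm irr}(\bar I):=\sup_{\beta>0}\Big\{\inf_U\big[F^k_\beta(U)+\tfrac\lambda2\|U\|^2\big]-\bar I/\beta\Big\},$$
where $U$ is deterministic. Thus $J^1_{\rm irr}$ is the continuous-time form of the bound in [1].

Write $\mathbb D$ for Kullback–Leibler divergence. The Gibbs variational principle states that, for $\ell\ge0$,
$$-\tfrac1\beta\log\mathbb E_Q\,e^{-\beta\ell}\le\mathbb E_P\,\ell+\tfrac1\beta\mathbb D[P\|Q], \tag{GVP}$$
with equality when $dP/dQ\propto e^{-\beta\ell}$. We also use two facts about drifts [12, Prop. 1 and Thm. 2].

- **(F1)** If $W$ is a Brownian motion in some filtration and $V$ is adapted with paths in $\mathbb H$, then $\mathbb D[{\rm Law}(W+V)\|\gamma]\le\frac12\mathbb E\|V\|^2$.
- **(F2)** If $X\sim\mu$ and $\mathbb D[\mu\|\gamma]<\infty$, then $X=W+V$, where $W$ is a Brownian motion in the filtration of $X$, $V$ is adapted, and $\frac12\mathbb E\|V\|^2=\mathbb D[\mu\|\gamma]$. We call $V$ the *Föllmer drift* of $\mu$.

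**Lemma 1.** *(i) Every design has $\mathbb I[w;Y]\le\mathcal I$. (ii) Let $L(p):=\inf(J+p\,\mathcal I)$ over all designs. Under Assumption 1, for $\bar I>0$,*
$$J^\star(\bar I)\le\sup_{p>0}\{L(p)-p\bar I\}.$$

*Proof.* (i) Since $w$ is independent of $\theta$, we have $\mathbb I[w;Y]=\mathbb I[w;y\mid\theta]$. Mutual information is at most the divergence of the joint law from any product measure. Take the product of two Wiener measures and apply (F1) to $(w,y)$ given $\theta$.

(ii) The function $J^\star$ is nonincreasing. It is finite by Assumption 1, and convex because designs can be mixed through $\theta$. It therefore has a subgradient $-p\le0$ at $\bar I$. Every design then satisfies
$$J+p\,\mathcal I\ge J^\star(\mathcal I)+p\,\mathcal I\ge J^\star(\bar I)+p\bar I.$$
This proves the claim if $p>0$. If $p=0$, then $L(p')\ge J^\star(\bar I)$ for all $p'>0$, and we let $p'\downarrow0$. ∎

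## III. The Free Energy as an Achievable Cost

A disturbance and a fed-back measurement noise enter (1) through the same channel, so the plant cannot tell them apart. A drift assigned to their sum can therefore be carried entirely by the measurement.

**Proposition 1 (Realization).** *Let $\mathbb D[\mu\|\gamma]<\infty$, let $K>0$ and $c=\sqrt{1+K^2}$, and let $C\in\mathbb H$ be deterministic. There are a sensor and a process $X\sim\mu$, with Föllmer drift $V$, such that*
$$h=\frac cK(\dot V-\dot C),\qquad w+Ky+cC=cX. \tag{3}$$
*If $C=0$, then $\mathcal I=(c^2/K^2)\,\mathbb D[\mu\|\gamma]$.*

*Proof.* Write $X=W+V$ by (F2), and adjoin an independent Brownian motion $W'$. Set
$$w=(W+KW')/c,\qquad v=(KW-W')/c.$$
This transformation is orthogonal, so $(w,v)$ is a standard Brownian motion. Also $w+Kv=cW$. With $h$ as in (3), we have $Ky=c(V-C)+Kv$, and hence $w+Ky+cC=c(W+V)$. The value of $\mathcal I$ follows from (F2). ∎

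**Theorem 1 (Two-Sided TRFE Bound).** *Let Assumption 1 hold, with $\lambda=0$ and $k>1$.*

*(i) For every $\beta>0$ and $\bar U\in\mathbb W$ there is a sensor for which the proportional controller $U=\bar U+\sqrt{k-1}\,y$ satisfies*
$$J=F^k_\beta(\bar U)-\frac{k-1}{k}\,\frac{\mathcal I}{\beta}.$$

*(ii) For every $\bar I>0$,*
$$J^1_{\rm irr}(\bar I)\le J^\star(\bar I)\le J^k_{\rm irr}\big(\tfrac{k-1}{k}\bar I\big).$$

*Proof.* (i) Consider the Gibbs measure
$$\mu(dX)\propto e^{-\beta S(\bar U+\sqrt kX)}\,\gamma(dX). \tag{4}$$
Its density is bounded, so its divergence from $\gamma$ is finite. Apply Proposition 1 with $K=\sqrt{k-1}$ and $C=0$. Then
$$U+w=\bar U+\sqrt kX,\qquad \mathbb D[\mu\|\gamma]=\tfrac{k-1}k\,\mathcal I.$$
The claim is now the equality case of (GVP).

(ii) Part (i) gives $L\big(\frac{k-1}{k\beta}\big)\le\inf_UF^k_\beta(U)$ for every $\beta>0$. Lemma 1(ii) yields the upper bound.

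The lower bound is that of [1], and we include a proof for the present setting. Let $P_Y$ be the conditional law of $w$ given $Y$. The control is a function of $Y$, so (GVP) gives
$$\mathbb E[S(U+w)\mid Y]\ge F^1_\beta(U)-\tfrac1\beta\mathbb D[P_Y\|\gamma].$$
Bound $F^1_\beta(U)$ below by its infimum, take expectations, and use $\mathbb E\,\mathbb D[P_Y\|\gamma]=\mathbb I[w;Y]\le\bar I$. ∎

**Remark 1 (Form of the design).** Suppose that $S$ is a running cost plus a terminal cost, and that $\bar U\in\mathbb H$. Let $\psi(t,x)$ be the expectation of $e^{-\beta\cdot\text{cost-to-go}}$ from $(t,x)$ under the input $\bar U+\sqrt k\,w$. If $\psi\in C^{1,2}$, Itô's formula and Girsanov's theorem give $\dot V_t=\sqrt k\,B^{\mathsf T}\nabla\log\psi(t,x_t)$. Hence
$$h_t=\frac{k}{\sqrt{k-1}}\,B^{\mathsf T}\nabla\log\psi(t,x_t).$$
The sensor is then a memoryless function of the state, and the controller needs no filter.

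The control in (i) contains white noise. If $S$ is bounded and continuous, it can be smoothed at arbitrarily small cost: keep the process $y$ and replace $U$ by a short causal moving average.

The construction also handles hard constraints. Let $E\subset\mathbb W$ be a Borel set of acceptable inputs, such as those for which the state avoids all obstacles. Let $P_k:=\sup_{U\in\mathbb W}\Pr[U+\sqrt k\,w\in E]$ be the best open-loop probability of success at noise level $k$.

**Corollary 1 (Sure Success).** *Let $\lambda=0$, and let $I^\star(E)$ be the infimum of $\mathcal I$ over designs with $\zeta\in E$ almost surely. For every $k>1$,*
$$\log\frac1{P_1}\le I^\star(E)\le\frac k{k-1}\log\frac1{P_k}.$$

*Proof.* Under such a design, $P_Y$ is concentrated on $E-U$, which has Wiener measure at most $P_1$. Thus $\mathbb D[P_Y\|\gamma]\ge\log(1/P_1)$. For the upper bound we may assume $P_k>0$. Repeat the proof of Theorem 1(i) with $\mu$ equal to $\gamma$ conditioned on $\{\bar U+\sqrt kX\in E\}$, and optimize over $\bar U$. ∎

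The lower bound is a Fano-type inequality in the spirit of [2]. For norm balls and noncausal codes, related comparisons with small-ball probabilities are known [17]. Here the set is arbitrary and the design is causal.

## IV. Accounting for Control Effort

When $\lambda>0$, feeding white noise to the actuator has infinite cost. For convex problems we can remove that noise from the control and compensate for its removal with finite energy.

**Assumption 2 (Convexity).** $S:\mathbb W\to[0,\infty)$ is convex and continuous, with at most polynomial growth.

This corresponds to $\alpha=0$ in the semiconvexity condition of [1], and it implies Assumption 1. It covers linear plants with continuous convex state costs of polynomial growth.

### A. A Strengthened Formula

For $k\ge1$ and $\tau:=k\lambda\beta<1$, define
$$\tilde F^k_\beta(U):=F^k_\beta(U)+\frac{\lambda\|U\|^2}{2(1-\tau)},$$
$$\tilde J^k_{\rm irr}(\bar I):=\sup_{0<\beta<1/(k\lambda)}\Big\{\inf_{U\in\mathbb H}\tilde F^k_\beta(U)-\frac{(1-\tau)\bar I}{\beta}\Big\}.$$
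Compared with $J^k_{\rm irr}$, this formula charges more for open-loop control and credits less for information.

Put $J^k_{\rm fo}:=F^k_{1/(k\lambda)}(0)$. For $S\ge0$ with $\mathbb E\,S(\sqrt k\,w)<\infty$, the Boué–Dupuis formula in the form of [14, Thm. 1.1] gives
$$J^k_{\rm fo}=\inf_A\,\mathbb E\big[S(A+\sqrt k\,W)+\tfrac\lambda2\|A\|^2\big], \tag{5}$$
where $A$ is adapted to the augmented filtration of the Brownian motion $W$. By (F1) and (GVP), controls adapted to a larger filtration in which $W$ is Brownian do no better. So $J^k_{\rm fo}$ is the fully observed optimum at noise level $k$.

For $\bar U,V\in\mathbb H$ and $C:=\tau\bar U/((1-\tau)\sqrt k)$, expanding the squares gives
$$\frac\lambda2\|\bar U+\sqrt kV\|^2+\frac{1-\tau}{2\beta}\|V-C\|^2=\frac{\|V\|^2}{2\beta}+\frac{\lambda\|\bar U\|^2}{2(1-\tau)}. \tag{6}$$
Let $X$ have law (4), let $V$ be its Föllmer drift, and set
$$J_1:=\mathbb E\big[S(\bar U+\sqrt kX)+\tfrac\lambda2\|\bar U+\sqrt kV\|^2\big].$$
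This is the cost of a fully observed control at noise level $k$. Combining (6), (F2) and the equality case of (GVP) gives
$$\tilde F^k_\beta(\bar U)=J_1+\frac{1-\tau}{2\beta}\,\mathbb E\|V-C\|^2,\qquad J_1\ge J^k_{\rm fo}. \tag{7}$$

**Theorem 2 (Two-Sided Bound with Control Effort).** *Let Assumption 2 hold and let $\lambda>0$. For all $k>1$ and $\bar I>0$,*
$$\max\{J^1_{\rm irr}(\bar I),\,J^1_{\rm fo}\}\le\tilde J^1_{\rm irr}(\bar I)\le J^\star(\bar I)\le\tilde J^k_{\rm irr}\Big(\big(\tfrac{k-1}{k+1}\big)^2\bar I\Big).$$

*Proof.* We take the three inequalities in order.

*First inequality.* By (7) at noise level one, $\inf_U\tilde F^1_\beta(U)\ge J^1_{\rm fo}$. Letting $\beta\uparrow1/\lambda$ gives $\tilde J^1_{\rm irr}\ge J^1_{\rm fo}$. For $\beta<1/\lambda$, the term in the supremum defining $J^1_{\rm irr}$ is at most the corresponding term of $\tilde J^1_{\rm irr}$. For $\beta\ge1/\lambda$ it is at most $F^1_\beta(0)\le J^1_{\rm fo}$, because free energy is nonincreasing in $\beta$.

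*Second inequality.* The map $U\mapsto F^1_\beta(U)$ is continuous by dominated convergence. It is also convex. To see this, replace $w$ by its piecewise linear interpolation on a finite grid. Prékopa's theorem [18], that marginals of log-concave functions are log-concave, gives convexity along every segment. Dominated convergence preserves this as the grid is refined.

Fix a design with $J<\infty$ and $\mathcal I\le\bar I$. Let $\tau=\lambda\beta\in(0,1)$, $M=\mathbb EU\in\mathbb H$ and $\bar U=(1-\tau)M$. Apply (F1) and (GVP) to $\zeta-\bar U=w+(U-\bar U)$ to obtain
$$\mathbb E\,S(\zeta)\ge F^1_\beta(\bar U)-\frac{\mathbb E\|U-M\|^2+\tau^2\|M\|^2}{2\beta}. \tag{8}$$

Next let $Q$ be the law of $w-\tau M$. Conditionally on $Y$, (GVP) gives
$$\mathbb E[S(\zeta)\mid Y]\ge F^1_\beta(U-\tau M)-\tfrac1\beta\mathbb D[P_Y\|Q].$$
By the chain rule and the Cameron–Martin formula,
$$\mathbb E\,\mathbb D[P_Y\|Q]=\mathbb I[w;Y]+\mathbb D[\gamma\|Q]\le\bar I+\tfrac12\tau^2\|M\|^2.$$
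Jensen's inequality for $F^1_\beta$ now yields
$$\mathbb E\,S(\zeta)\ge F^1_\beta(\bar U)-\frac{2\bar I+\tau^2\|M\|^2}{2\beta}. \tag{9}$$

Average (8) and (9) with weights $\tau$ and $1-\tau$. Then add $\frac\lambda2\mathbb E\|U\|^2=\frac\lambda2\mathbb E\|U-M\|^2+\frac\lambda2\|M\|^2$. The variance terms cancel, leaving
$$J\ge F^1_\beta(\bar U)+\frac{\lambda(1-\tau)}2\|M\|^2-\frac{(1-\tau)\bar I}\beta=\tilde F^1_\beta(\bar U)-\frac{(1-\tau)\bar I}\beta.$$
Bound $\tilde F^1_\beta(\bar U)$ below by its infimum and take the supremum over $\beta$.

*Third inequality.* Fix $\bar U\in\mathbb H$ and $\beta$ with $\tau=k\lambda\beta\in(0,1)$. Set
$$c=\frac{k+1}{2\sqrt k},\qquad s=\frac{k-1}{2\sqrt k},\qquad\text{so that}\quad c^2=1+s^2,\quad c+s=\sqrt k.$$
Apply Proposition 1 to the measure (4), with $K=s$ and with $C$ as in (6). Let $\hat V_t:=\int_0^t\mathbb E[\dot V_r\mid\mathcal Y_r]\,dr$.

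The innovations theorem [19] states that $y_t-\int_0^t\mathbb E[h_r\mid\mathcal Y_r]\,dr$ is a $\mathcal Y_t$-Brownian motion under (2). Here this process is $\nu=y-\frac cs(\hat V-C)$, so (3) becomes
$$cX=w+s\nu+c\hat V. \tag{10}$$

The controller observes $\nu$ exactly. It can therefore run a fully observed controller on a simulated plant driven by $-\nu$. Given $\delta>0$, use (5) to choose a $\mathcal Y_t$-adapted $A$ with
$$\mathbb E\big[S(A-\sqrt k\,\nu)+\tfrac\lambda2\|A\|^2\big]\le J^k_{\rm fo}+\delta.$$
Apply to the true plant the control
$$U=\frac c{\sqrt k}\big(\bar U+\sqrt k\,\hat V\big)+\frac s{\sqrt k}\,A.$$
By (10), the realized input is
$$U+w=\frac c{\sqrt k}\big(\bar U+\sqrt kX\big)+\frac s{\sqrt k}\big(A-\sqrt k\,\nu\big).$$
Both expressions are convex combinations with the same weights. Conditional Jensen's inequality gives $\mathbb E\|\bar U+\sqrt k\hat V\|^2\le\mathbb E\|\bar U+\sqrt kV\|^2$. Convexity of $S$ and of $\|\cdot\|^2$, together with (7), then gives
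$$J\le\frac c{\sqrt k}J_1+\frac s{\sqrt k}(J^k_{\rm fo}+\delta)\le J_1+\delta.$$

Put $\eta=s^2/c^2=(\frac{k-1}{k+1})^2$. By (3), $\eta\,\mathcal I=\frac12\mathbb E\|V-C\|^2$, so (7) implies
$$J+\frac{\eta(1-\tau)}\beta\,\mathcal I\le\tilde F^k_\beta(\bar U)+\delta.$$
Hence $L(\eta(1-\tau)/\beta)\le\inf_U\tilde F^k_\beta(U)$. As $\beta$ ranges over $(0,1/(k\lambda))$, the argument of $L$ ranges over $(0,\infty)$. Lemma 1(ii) completes the proof. ∎

**Remark 2 (Convexity cannot be dropped).** Take $T=1$ and $S(\zeta)=\phi(|\zeta_1|^2/m)$, where $\phi$ is continuous with values in $[0,1]$, $\phi(1)=1$ and $\phi(k)=0$. As $m\to\infty$, we have $\tilde J^k_{\rm irr}\le\mathbb E\,S(\sqrt k\,w)\to0$. Any design with $J\le1$ has $\mathbb E|U_1|^2\le2/\lambda$, which forces $|\zeta_1|^2/m\to1$ in probability. Thus $J^\star\to1$ at every budget.

### B. Comparison at the Original Noise Level

For many costs the extra noise can be exchanged for a constant factor. The scaling condition below holds, for example, when the plant is linear, $x_0=0$, and $S$ is a sum of norms and squared norms of the state path.

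**Corollary 2.** *Suppose $S(a\zeta)\le a^2S(\zeta)$ for all $a\ge1$ and all $\zeta$. Let $\bar I>0$.*

*(i) Under Assumption 1 with $\lambda=0$, we have $J^\star(2\bar I)\le2J^1_{\rm irr}(\bar I)$.*

*(ii) Under Assumption 2 with $\lambda>0$, we have $J^\star(4\bar I)\le3\tilde J^1_{\rm irr}(\bar I)$. Moreover, for every $\epsilon>0$,*
$$\bar I\ge(1+2/\epsilon)^2\,J^1_{\rm fo}/\lambda\quad\Longrightarrow\quad J^\star(\bar I)\le(1+\epsilon)J^1_{\rm fo}.$$

*Proof.* The scaling condition gives $F^k_\beta(\sqrt k\,U)\le kF^1_{k\beta}(U)$. Substituting $\beta'=k\beta$ shows that $J^k_{\rm irr}\le kJ^1_{\rm irr}$ and $\tilde J^k_{\rm irr}\le k\tilde J^1_{\rm irr}$. Take $k=2$ in Theorem 1 and $k=3$ in Theorem 2.

For the last claim, $\beta F^1_\beta(0)$ is nondecreasing in $\beta$ because $S\ge0$. Hence $F^1_\beta(0)\le J^1_{\rm fo}/\tau$ for $\tau=\lambda\beta<1$. For any budget $r\ge J^1_{\rm fo}/\lambda$ it follows that
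$$\tilde J^1_{\rm irr}(r)\le\sup_{0<\tau<1}\Big\{\frac{J^1_{\rm fo}}\tau-\frac{1-\tau}\tau J^1_{\rm fo}\Big\}=J^1_{\rm fo}.$$
Now take $k=1+\epsilon$ in Theorem 2. ∎

In this class, the fully observed cost in units of $\lambda$ determines a sufficient sensing budget, whatever the number of states.

## V. Discrete-Time Plants

We now use the matched-noise model of [1], with a time-varying sensor:
$$x_{t+1}=f(x_t,u_t+w_t),\qquad y_t=h_t(x_t)+v_t,\qquad 0\le t<N.$$
The state $x_0$ is fixed, and all $w_t,v_t$ are independent $\mathcal N(0,I_m)$ variables. Let $\zeta_t=u_t+w_t$, let $S(\zeta)=\sum_{t=0}^Nq_t(x_t)$ with $q_t\ge0$, and let $\|u\|^2=\sum_t|u_t|^2$. Define $J$, $F^k_\beta$ and $\tilde F^k_\beta$ as before. Convexity is not required in this section.

**Assumption 3 (Bounded Sensitivity).** $S$ is $C^2$, with $|\partial_{\zeta_t}S|\le L_1$ and $\|\partial^2_{\zeta_t}S\|_{\rm op}\le L_2$ for all $t$ and $\zeta$.

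**Theorem 3 (Discrete-Time Realization).** *Let Assumption 3 hold, with $\lambda\ge0$, $k>1$ and $\beta>0$. Suppose $\tau=k\lambda\beta<1$ and $\varepsilon:=k(\beta L_2+\beta^2L_1^2)<1$. For every open-loop sequence $\bar u$ there are functions $h_t$ such that the controller $u_t=\bar u_t/(1-\tau)+\sqrt{k-1}\,y_t$ satisfies*
$$J\le\tilde F^k_\beta(\bar u)-\frac{k-1}k\,\frac{1-\tau}\beta\sum_t\mathbb I[x_t;y_t]+\frac{mN}2\Big[\lambda(k-1)+\frac{\varepsilon^2}{\beta(1-\varepsilon)}\Big].$$

*Proof.* For a standard Gaussian sequence $Z$, let
$$\Phi_t(z_{0:t-1}):=-\log\mathbb E\big[e^{-\beta S(\bar u+\sqrt kZ)}\mid Z_{0:t-1}=z_{0:t-1}\big].$$
Then $\Phi_0=\beta F^k_\beta(\bar u)$ and $\Phi_N(z)=\beta S(\bar u+\sqrt k\,z)$.

Fix a history and write $\phi(z)=\Phi_{t+1}(z_{0:t-1},z)$. Differentiating under the expectation gives
$$\nabla^2\phi=k\beta\,\mathbb E'[\partial^2_{\zeta_t}S]-k\beta^2\,{\rm Cov}'[\partial_{\zeta_t}S],$$
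where primes refer to the exponentially tilted law of the future noise. Thus $\|\nabla^2\phi\|_{\rm op}\le\varepsilon$. The map $b\mapsto-\mathbb E\nabla\phi(b+Z_t)$ is therefore a contraction, with a unique fixed point $b_t$. Up to an additive constant, $\phi$ depends on the history only through $x_t$. Hence $b_t=b_t(x_t)$.

The measure $\rho\propto e^{-\phi}\mathcal N(0,I_m)$ is $(1-\varepsilon)$-strongly log-concave. The Bakry–Émery logarithmic Sobolev inequality [20] bounds divergence from $\rho$ by the relative Fisher information divided by $2(1-\varepsilon)$. Therefore
$$\begin{aligned}\mathbb E\,\phi(b_t+Z_t)+\tfrac12|b_t|^2-\Phi_t&=\mathbb D[\mathcal N(b_t,I_m)\|\rho]\\&\le\frac{\mathbb E|b_t+\nabla\phi(b_t+Z_t)|^2}{2(1-\varepsilon)}\le\frac{m\varepsilon^2}{2(1-\varepsilon)}.\end{aligned} \tag{11}$$
The last step is the Gaussian Poincaré inequality, applied to a vector that has mean zero by the choice of $b_t$.

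Take $C=\tau\bar u/((1-\tau)\sqrt k)$ and $h_t=\sqrt{k/(k-1)}\,(b_t-C_t)$. The stated controller then gives
$$u_t=\bar u_t+\sqrt k\,b_t+\sqrt{k-1}\,v_t,\qquad\zeta_t=\bar u_t+\sqrt k\,(b_t+W_t),$$
where $W_t=(w_t+\sqrt{k-1}\,v_t)/\sqrt k$ is standard Gaussian and independent of the past. Summing (11) along the closed loop yields
$$\mathbb E\,S(\zeta)+\frac{\mathbb E\|b\|^2}{2\beta}\le F^k_\beta(\bar u)+\frac{mN\varepsilon^2}{2\beta(1-\varepsilon)}.$$
We also have
$$\mathbb E\|u\|^2=\mathbb E\|\bar u+\sqrt k\,b\|^2+(k-1)mN,$$
$$\sum_t\mathbb I[x_t;y_t]\le\tfrac12\mathbb E\|h\|^2=\frac{k\,\mathbb E\|b-C\|^2}{2(k-1)}.$$
Combine these three relations using (6) with $V=b$. ∎

## VI. Examples

### A. Scalar Linear-Quadratic Control

Scalar linear plants already show that the tradeoff in Theorem 1 cannot be improved. In particular, a universal upper bound of this form needs both extra noise and extra information.

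**Theorem 4 (Sharpness).** *For every $k\ge1$ and $\eta>(k-1)/k$, there are a scalar linear plant with quadratic state cost and $\lambda=0$, and a budget $\bar I>0$, such that*
$$J^\star(\bar I)>J^k_{\rm irr}(\eta\bar I).$$

*Proof.* First let $k>1$. Take
$$dx_t=ax_t\,dt+d\zeta_t,\quad a=k-2,\quad x_0=0,\quad S=\frac1T\int_0^Tx_t^2\,dt,\quad\bar I=(k-1)T.$$

*Bounding the free energy.* For $g>0$, let $d\chi_t=-g\chi_t\,dt+\sqrt k\,dW_t$ with $\chi_0=0$. Then $\mathbb E\chi_t^2\le k/(2g)$. The process $\chi$ is the response of the plant to the input $\sqrt kX$, where
$$X_t=W_t-\frac{g+a}{\sqrt k}\int_0^t\chi_r\,dr.$$
By (F1), $\mathbb D[{\rm Law}(X)\|\gamma]\le T(g+a)^2/(4g)$. At $g=k$ the right side equals $\frac{k-1}k\bar I<\eta\bar I$. It is therefore at most $\eta\bar I$ for some $g>k$ that does not depend on $T$. By (GVP),
$$J^k_{\rm irr}(\eta\bar I)\le\frac k{2g}<\frac12.$$

*Bounding the true cost.* Fix $P\in(k/(2g),1/2)$. We show that $J^\star(\bar I)\ge P$ for a suitable horizon, using the entropy argument of sequential rate-distortion theory [3], [4].

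Let $T=n\delta$, and suppose a design has $J\le P$ and $\mathcal I\le\bar I$. By averaging over the offset, there are times $t_1<\dots<t_n$ in $[0,T]$ with spacing $\delta$ such that $P_j:=\mathbb Ex_{t_j}^2$ satisfies $\sum_jP_j\le nP$. Let $z_j$ be the state at $t_j$ under the input $w$ alone. Then $x_{t_j}-z_j$ is a function of $Y$, and
$$z_{j+1}=rz_j+\xi_j,\qquad r=e^{a\delta},\qquad\xi_j\sim\mathcal N(0,\sigma^2),\qquad\sigma^2=\int_0^\delta e^{2at}dt.$$
The increment $\xi_j$ is independent of everything up to time $t_j$.

From $(z_{j+1},Y)$ one can compute $rx_{t_j}+\xi_j$. Linear estimation then recovers $x_{t_j}$, and hence $z_j$, with mean-square error $P_j\sigma^2/(r^2P_j+\sigma^2)$. From $Y$ alone, $z_n$ can be estimated with mean-square error $P_n$.

Write $\mathsf h$ for differential entropy. The backward chain rule and the Gaussian maximum entropy bound give
$$\begin{aligned}\bar I\ge\mathbb I[z_{2:n};Y\mid z_1]&\ge(n-1)\mathsf h(\xi_1)-\mathsf h(z_n\mid Y)-\sum_{j=2}^{n-1}\mathsf h(z_j\mid z_{j+1},Y)\\&\ge\frac12\log\frac{\sigma^2}{P_n}+\frac12\sum_{j=2}^{n-1}\log\Big(r^2+\frac{\sigma^2}{P_j}\Big).\end{aligned}$$
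Each summand is convex and decreasing in $P_j$, so
$$2(k-1)n\delta\ge\log\frac{\sigma^2}{nP}+(n-2)\log\Big(r^2+\frac{(n-2)\sigma^2}{nP}\Big). \tag{12}$$
As $\delta\to0$,
$$\log(r^2+\sigma^2/P)=(2k-4+1/P)\,\delta+O(\delta^2).$$
Since $1/P>2$, we can fix $\delta$ so that this exceeds $2(k-1)\delta$. Then (12) fails for large $n$, and so $J^\star(\bar I)\ge P$.

For $k=1$, choose $k'>1$ with $(k'-1)/k'<\eta$ and use the example for $k'$. Its cost is homogeneous of degree two, so $J^{k'}_{\rm irr}=k'J^1_{\rm irr}\ge J^1_{\rm irr}$. ∎

### B. Dubins Car Tracking

The car of [1] has three states and one input, with noise only in the steering channel. Its continuous-time model has the form (1). Theorem 1 therefore applies to its tracking cost when steering effort is free, and Corollary 1 applies to any Borel obstacle field.

For the discretized car, hold the horizon and noise intensity fixed, and weight the stage costs by the step $\Delta t$. A unit change in one normalized input rotates all later headings by $O(\sqrt{\Delta t})$. The speed is constant, so positions and their first two derivatives with respect to that rotation are bounded uniformly in $\Delta t$. Hence $L_1=O(\sqrt{\Delta t})$ and $L_2=O(\Delta t)$.

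For fixed $k$ and $\beta$, with $\lambda=0$, the additive error in Theorem 3 is therefore $O(\Delta t)$. When $\lambda>0$, the cost $\lambda(k-1)N/2$ of the fed-back noise remains. The designed sensor may depend on the heading, so these results give no guarantee for the position-only sensor studied in [1].

## VII. Conclusion

Under matched noise, the open-loop free energy bounds the best cost over all sensors from both sides. With free control effort, the TRFE bound becomes achievable after inflating noise variance and information by the conjugate factors $k$ and $k/(k-1)$, and this tradeoff is sharp. With matched quadratic effort and convex state costs, a strengthened bound has the same property with different universal constants.

Two questions remain. We do not know the best information factor in Theorem 2. We also do not know whether a bound of that kind holds throughout the semiconvex regime of [1]. Remark 2 shows that some restriction on the cost is necessary.
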